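\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{On the average forgetting rate and asymptotic stability of the Kalman filter for detectable time-varying systems without stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the Kalman filter forgets its initial estimate when the linear system varies arbitrarily in time and need not be stabilizable. The noise covariances are positive definite, and detectability is expressed by a quadratic IOSS-Lyapunov function, in whose norm errors and priors are measured. Suppose the semidefinite prior covariances and the optimal estimation cost are bounded. Then the error after $k$ steps, averaged over $k$ consecutive start times, is $O(n/k)$ in state dimension $n$. Within any time window, the number of steps at which the error exceeds $\delta$ is $O(n/\delta)$ per start time. The orders in $k$ and $\delta$ are optimal. Both bounds follow from an inequality for crossing time windows whose constant is sharp. We deduce that, given detectability and bounded priors, the filter is asymptotically stable for most start times if and only if the optimal cost is bounded for most start times. For stationary ergodic coefficients with logarithmic moments, this gives necessary and sufficient subspace conditions for almost sure stability, defined in a coordinate-free way.
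\end{abstract}

\section{Introduction, Motivation, and Literature Review}

The stability theory of the Kalman filter has concerned time-varying systems from the start. \citet{kb} and \citet{dp} assumed uniform observability and controllability, and \citet{am} weakened these to uniform detectability and stabilizability. \citet{boug} treated stationary ergodic coefficients under weak forms of observability and controllability. In all of these results the process noise reaches every mode that does not decay by itself, and the initial estimate is forgotten exponentially fast. Constant parameters, sensor biases, and noise-free physical models violate this hypothesis. Stability without controllability was studied by \citet{and71}. For uniformly observable noise-free systems in continuous time with a positive definite prior, \citet{nz} proved asymptotic stability and \citet{rav} proved that the error is square integrable. \citet{boc} allowed singular priors in noise-free models and obtained covariance convergence, with an additional hypothesis on the neutral modes.

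Recently \citet{rqm} found the exact conditions for time invariant systems. The filter is asymptotically stable if and only if the system is detectable and the null space of the prior covariance meets the unstable, uncontrollable subspace only at zero. Their theorem raises two questions. How slow can the convergence be when it is not exponential? And what remains of the characterization when the system varies in time? Averaging repeated measurements of a constant forgets the prior at rate $1/k$ (see, e.g., \citealp{koz}). We show that, on average over start times, no detectable system with bounded priors and bounded cost is slower than this. The same estimate answers the second question.

We consider the system
\begin{equation}
x^+=A_kx+G_kw,\qquad y=C_kx+v,\qquad x\in\R^n,\quad k\in\mathbb Z
\label{eq:sys}
\end{equation}
with independent zero-mean Gaussian noises of covariances $Q_k>0$ and $R_k>0$. Replacing $G_k$ by $G_kQ_k^{1/2}$ and $C_k$ by $R_k^{-1/2}C_k$, we take $Q_k$ and $R_k$ to be identity matrices. The matrices $A_k$ may be singular. The filter started at time $s$ with prior covariance $\Sigma_s\geq0$ has prediction covariance
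\[
\Sigma(t+1,s)=\mathrm{Ric}_t(\Sigma(t,s)),\qquad \Sigma(s,s)=\Sigma_s,\qquad
\mathrm{Ric}_t(\Sigma):=A_t(I+\Sigma C_t'C_t)^{-1}\Sigma A_t'+G_tG_t'
\]
Its innovation covariance is $S(t,s)=I+C_t\Sigma(t,s)C_t'$ and its gain is $L(t,s)=A_t\Sigma(t,s)C_t'S(t,s)^{-1}$. With disturbance-free data, an initial error $e$ produces the estimate error $M(t,s)e$ and the normalized innovation $E(t,s)e$, where
\[
M(t+1,s)=(A_t-L(t,s)C_t)M(t,s),\quad M(s,s)=I,\qquad E(t,s):=S(t,s)^{-1/2}C_tM(t,s)
\]
We write $|x|_P^2=x'Px$, and $\|\cdot\|$ and $\|\cdot\|_1$ for the largest singular value and the sum of the singular values. Detectability is expressed by an input/output-to-state stability (IOSS) Lyapunov function, as in nonlinear estimation \citep{art,sch}.
\begin{enumerate}
\item[C1:] There are $\gamma\in(0,1)$ and matrices $P_k>0$ such that, for all $k,x,w$,
\begin{equation}
|A_kx+G_kw|^2_{P_{k+1}}\leq(1-\gamma)|x|^2_{P_k}+|w|^2+|C_kx|^2
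\label{eq:ioss}
\end{equation}
\end{enumerate}
No bounds on the coefficients are imposed. If they are bounded and some bounded gain makes $A_k-L_kC_k$ uniformly exponentially stable, then a small multiple of a quadratic Lyapunov function for $A_k-L_kC_k$ gives C1 with $P_k$ and $P_k^{-1}$ bounded. We measure the innovation, the error, and the prior by
\begin{gather*}
\eps(t,s):=\|E(t,s)P_s^{-1/2}\|,\qquad
\mu(t,s):=\max\{\|P_t^{1/2}M(t,s)P_s^{-1/2}\|,\ \eps(t,s)\}\\
\sigma_s:=\max\{1,\|P_s^{1/2}\Sigma_sP_s^{1/2}\|\}
\end{gather*}
When $P_k$, $P_k^{-1}$, and $C_k$ are bounded, $\mu(t,s)$ is within constant factors of $\|M(t,s)\|$.

The prior enters through an open-loop cost. Let $c_k(s)$ be the least $c$ such that, for every $e$, some trajectory of $x^+=A_jx+G_jw$ satisfies
\begin{equation}
x(s)-e\in\ran\Sigma_s,\qquad
|x(s)-e|^2_{\Sigma_s^\dagger}+\sum_{j=s}^{s+k-1}\big(|w(j)|^2+|C_jx(j)|^2\big)\leq c\,|e|^2_{P_s}
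\label{eq:cost}
\end{equation}
If $\Sigma_s\geq P_s^{-1}/c$, the zero trajectory gives $c_k(s)\leq c$ for all $k$, whatever the system.

\begin{theorem}[Forgetting rate]
\label{thm:rate}
Suppose C1 holds, and $\sigma_s\leq\sigma$ and $c_k(s)\leq c$ for all $s$ and $k$. Let $a:=110\,n\gamma^{-5/2}$. Then for all $m\in\mathbb Z$, $k,T\geq1$, and $\delta>0$,
\begin{gather}
\frac1k\sum_{s=m}^{m+k-1}\mu(s+k,s)\leq\frac{(1+\sigma c)\,a}{k}
\label{eq:lag}\\
\frac1T\,\#\{(s,t):\ m\leq s\leq t<m+T,\ \mu(t,s)>\delta\}\leq\frac{(1+\sigma c)\,a}{\delta}
\label{eq:count}
\end{gather}
\end{theorem}

Square summability of the error gives only the order $\delta^{-2}$ in \eqref{eq:count}. The orders $1/k$ and $1/\delta$ are optimal, and the average in \eqref{eq:lag} cannot be replaced by a maximum (Examples 1 and 2).

To characterize stability, call a family of functions $f_\alpha(s)$, $s\geq0$, \emph{bounded for most start times} if for every $\eta>0$ there is $K<\infty$ such that each of the sets $\{s:f_\alpha(s)>K\}$ has upper density at most $\eta$. These sets may depend on $\alpha$.
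\begin{enumerate}
\item[C2:] The family $(c_k)_{k\geq1}$ is bounded for most start times.
\end{enumerate}
Let $N_k(s,\delta):=\#\{0\leq j<k:\mu(s+j,s)>\delta\}$ count the steps with a large error.

\begin{theorem}[Stability under arbitrary time variation]
\label{thm:tv}
Suppose C1 holds and $\sigma_s$ is bounded for most start times. The following are equivalent.
\begin{enumerate}
\item[(i)] The filter is asymptotically stable for most start times. That is, the family $(\max_{0\leq j<k}\mu(s+j,s))_k$ and, for each $\delta>0$, the family $(N_k(s,\delta))_k$ are bounded for most start times.
\item[(ii)] Statement (i) holds with $\eps$ in place of $\mu$.
\item[(iii)] C2 holds.
\item[(iv)] The family $(\delta N_k(s,\delta))_{k,\delta}$ is bounded for most start times.
\end{enumerate}
\end{theorem}

For stationary coefficients, detectability is also necessary, and both conditions become statements about subspaces. Fix an invertible ergodic measure-preserving map $\theta$ of a complete probability space, and call a sequence \emph{stationary} if it has the form $f(\theta^k\omega)$ with $f$ measurable. This covers constant, periodic, almost periodic, and ergodic Markov coefficients. Let $\Phi(t,s):=A_{t-1}\cdots A_s$, and define the unobservable, reachable, and stabilizable subspaces
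\begin{gather*}
\mathcal N_s:=\bigcap_{t\geq s}\ker C_t\Phi(t,s),\qquad
\mathcal R_t:=\sum_{j<t}\Phi(t,j+1)\ran G_j\\
\mathcal S:=\{x:\ \dist(\Phi(k,0)x,\mathcal R_k)\to0\text{ exponentially}\}
\end{gather*}
\begin{enumerate}
\item[C1$'$:] Almost surely, $\Phi(k,0)x\to0$ exponentially for every $x\in\mathcal N_0$.
\item[C2$'$:] Almost surely, $\ker\Sigma_0\cap\mathcal S^\perp=\{0\}$, that is, $\ran\Sigma_0+\mathcal S=\R^n$.
\end{enumerate}
Call the filter \emph{almost surely asymptotically stable} if, for some stationary scalar sequence $\rho_k>0$, both $E(k,0)\to0$ and $\rho_kM(k,0)\to0$ almost surely. The weight makes the definition invariant under stationary changes of state coordinates. Example 3 shows why it is needed.

\begin{theorem}[Stationary systems]
\label{thm:erg}
Let $(A_k,G_k,C_k,\Sigma_k)$ be stationary, with $\log^+\|A_0\|$, $\log^+\|G_0\|$, and $\log^+\|C_0\|$ integrable. The filter is almost surely asymptotically stable if and only if C1$'$ and C2$'$ hold. In that case $k\|M(k,0)\|$ is bounded in probability.

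If, in addition, $C_k$ is bounded and C1 holds with $P_k^{-1}$ bounded, then $M(k,0)\to0$ almost surely if and only if C2$'$ holds.
\end{theorem}

For a one-point probability space, Theorem~\ref{thm:erg} recovers the theorem of \citet{rqm} and adds the rate $\|M(k,0)\|=O(1/k)$. From that paper we take the optimization problem with a singular prior, the central role of a bounded optimal cost, and the idea of proving necessity by comparing the growth of that cost with the error. Their necessity proof uses the Jordan form to show that the cost grows at least linearly. That step has no counterpart here, and \eqref{eq:count} replaces it.

The new tool is an inequality for filters run over pairwise crossing time windows. Its proof uses a matrix angle, in the spirit of the Pr\"ufer transformation \citep{bar}, to bound partial correlation matrices \citep{mvk}. Partial correlations of order $1/k$ are familiar for particular stationary processes \citep{ino}, but we have not found a bound of this kind for time-varying systems. A theorem of \citet{cp} on crossing chords then gives \eqref{eq:count}.

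All results concern linear systems and the forgetting of the initial condition. They do not imply robustness to unmodeled disturbances, which already fails in Example 2 of \citet{rqm}.

\section{Discussion of analysis tools}
\label{sec:tools}

\begin{remark}[One start time is not enough]
A Lyapunov or $Q$-function argument follows a single run of the filter. For a single run, convergence does not imply a bounded cost (Example 2), and the error can return to a fixed size after an arbitrarily long time (Example 1). We therefore compare runs with different start times. Runs whose windows share a time $m$ pass all their information through the $n$-dimensional vector $x(m)$, and this limits how many of them can end with a large error.
\end{remark}

Until Section~\ref{sec:stat} we assume C1 and use the coordinates $P_k^{1/2}x$, so that $P_k=I$. The \emph{reference filter} is the filter with $\Sigma_s=I$ in these coordinates. Its quantities carry a star.

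\subsection{Optimization problems}

For fixed $x(s)$, minimize $\sum_{j=s}^{t-1}(|w(j)|^2+|C_jx(j)|^2)$ over $w$. Write the minimum as $|x(s)|^2_{J(t,s)}$ and the optimal terminal state as $F(t,s)x(s)$. The matrix $J(t,s)\geq0$ is nondecreasing in $t$. It is the information about $x(s)$ contained in $y(s),\dots,y(t-1)$.

The error $M(t,s)e$ is the terminal state of the trajectory that minimizes the cost in \eqref{eq:cost} with $k=t-s$, and the optimal cost $e'W(t,s)e$ is the sum of the squared normalized innovations. Minimizing over $x(s)=e+\Sigma_s^{1/2}\alpha$ gives $x(s)=(I+\Sigma_sJ)^{-1}e$. Hence
\begin{equation}
M=F(I+\Sigma_sJ)^{-1},\qquad W=J(I+\Sigma_sJ)^{-1},\qquad W(t+1,s)-W(t,s)=E(t,s)'E(t,s)
\label{eq:ls}
\end{equation}
and $c_k(s)=\|W(s+k,s)\|$ is nondecreasing in $k$. These facts are standard for $\Sigma_s>0$ \citep{ksh}. They extend to $\Sigma_s\geq0$ because all terms in \eqref{eq:ls} are continuous in $\Sigma_s$.

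\begin{lemma}[Change of prior]
\label{lem:prior}
For $t=s+j$,
\[
\|M(t,s)\|\leq(1+\sigma_sc_j(s))\|M^*(t,s)\|,\qquad
\eps(t,s)^2\leq(1+\sigma_sc_j(s))(1+\sigma_sc_{j+1}(s))\,\eps^*(t,s)^2
\]
\end{lemma}
\begin{proof}
Let $U:=(I+J)(I+\Sigma_sJ)^{-1}=I+(I-\Sigma_s)W$. Then $\|U\|\leq1+\sigma_sc_j(s)$ and $M=M^*U$. Marking time $t+1$ by a subscript $+$, we have
\[
W_+-W=(I+J_+\Sigma_s)^{-1}(J_+-J)(I+\Sigma_sJ)^{-1}=U_+'(W^*_+-W^*)U
\]
The last identity in \eqref{eq:ls} now gives the second bound.
\end{proof}

\subsection{The reference filter}

Inequality \eqref{eq:ioss} says that the matrix $[\,A_k((1-\gamma)I+C_k'C_k)^{-1/2}\ \ G_k\,]$ has norm at most one. Multiplying it by its transpose gives
\begin{equation}
\mathrm{Ric}_k\big((1-\gamma)^{-1}I\big)\leq I
\label{eq:ric}
\end{equation}
Since $\mathrm{Ric}_k$ is monotone, $\Sigma^*(t,s)\leq I$ for all $t\geq s$.

\begin{lemma}[Innovations control the error]
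\label{lem:ref}
Let $\lambda:=\sqrt{1-\gamma}$. Then $\sum_{t\geq s}E^*(t,s)'E^*(t,s)\leq I$, $\|M^*(t,s)\|\leq1$, and
\begin{equation}
\|M^*(t+1,s)\|\leq\lambda\|M^*(t,s)\|+\eps^*(t,s)
\label{eq:rec}
\end{equation}
In particular, $\mu^*(t,s)\leq1$ and $\mu^*(t,s)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:ls} and $W^*=J(I+J)^{-1}\leq I$. Summing \eqref{eq:ioss} along the optimal trajectory gives
\[
|M^*e|^2\leq|x(s)|^2_{I+J}=e'(I+J)^{-1}e\leq|e|^2
\]
For \eqref{eq:rec}, drop the stars and time arguments, and let $\hat e:=Me$, $u:=S^{-1}C\hat e$, and $f:=\hat e-\Sigma C'u$. The next error is $Af$, and $Cf=u$. By \eqref{eq:ioss}, the triangle inequality, and $\Sigma^2\leq\Sigma$,
\[
|Af|\leq(\lambda^2|f|^2+|u|^2)^{1/2}\leq\lambda|\hat e|+(|\Sigma C'u|^2+|u|^2)^{1/2}
\leq\lambda|\hat e|+(u'Su)^{1/2}
\]
Since $u'Su=|Ee|^2$, this proves \eqref{eq:rec}.
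\end{proof}

\begin{remark}[Noisy data and non-Gaussian priors]
The matrix $M$ also governs forgetting with noisy data. Let the filter use the prior $N(\bar x,\Sigma_s)$ with $\Sigma_s>0$. Suppose the true law of $x(s)$ has a positive $C^1$ density $f$ with respect to this prior, and that $x(s)$ and $\nabla\log f(x(s))$ are integrable. Given $\cY=(y(s),\dots,y(t-1))$, the density of $x(s)$ is proportional to $f$ times a Gaussian density with covariance $(\Sigma_s^{-1}+J)^{-1}$. Also, $\Ex[x(t)\mid x(s),\cY]$ equals $Fx(s)$ plus a function of $\cY$. Integration by parts therefore shows that the filter estimate $\hat x(t)$ satisfies
\[
\Ex[x(t)\mid\cY]-\hat x(t)=M(t,s)\,\Sigma_s\,\Ex[\nabla\log f(x(s))\mid\cY]
\]
The last factor is a convergent martingale, so the difference is at most a finite random multiple of $\|M(t,s)\|$. Related representations appear in \citet{op} and \citet{rav}. With nondegenerate process noise, \citet{np} obtain exponential rates for the whole conditional law.
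\end{remark}

\section{Unstabilizable systems and crossing windows}

The following inequality is the basis of all three theorems.

\begin{proposition}[Crossing inequality]
\label{prop:cross}
Suppose C1 holds. If $s_1<\dots<s_\ell\leq t_1<\dots<t_\ell$, then
\begin{equation}
\sum_{i=1}^{\ell}\|E^*(t_i,s_i)\|_1\leq b:=\frac{n\pi}{2\sqrt\gamma}
\label{eq:cross}
\end{equation}
The constant is the best possible for every $n$ and $\gamma$.
\end{proposition}

To see why such a bound should hold, fix a time $m$ common to all the windows. As the window moves to the right, the information $H$ about $x(m)$ from the past decreases, and the information $J$ from the future increases. For $H,J>0$ define
\[
\Theta(H,J):=\sum_{i=1}^n\arctan\sqrt{\nu_i}\ \in\ (0,n\pi/2)
\]
where the $\nu_i$ are the eigenvalues of $H^{-1}J$. By the min-max principle, $\Theta$ is nonincreasing in $H$ and nondecreasing in $J$. Thus $\Theta$ can only grow as the window moves. The next lemma shows that correlation between the two ends of a window forces it to grow. Its proof is in Section~\ref{sec:proofs}.

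\begin{lemma}[Correlation and angle]
\label{lem:angle}
Let $x$ be Gaussian with covariance $(H+J)^{-1}$, where $H,J>0$. Let $z=D_1x+n_1$ and $y=D_2x+n_2$, where $x,n_1,n_2$ are independent and $n_i$ is Gaussian with covariance $Z_i>0$. Set $\Delta_i:=D_i'Z_i^{-1}D_i$ and $\Gamma:=\Cov(y)^{-1/2}\Cov(y,z)\Cov(z)^{-1/2}$. Then
\[
\|\Gamma\|_1\leq\Theta(H,J+\Delta_2)-\Theta(H+\Delta_1,J)
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
First we express $E^*$ through a correlation matrix. Fix $s\leq t$ and run \eqref{eq:sys} from $x(s)\sim N(0,(1-\gamma)^{-1}I)$. Introduce the fictitious measurement $z:=\sqrt\gamma\,x(s)+v_0$, with $v_0\sim N(0,I)$ independent of everything else. Given $z$, the law of $x(s)$ is $N(\sqrt\gamma\,z,I)$, so conditioning on $z$ produces the reference filter.

Condition on $\cY=(y(s),\dots,y(t-1))$. Let $Y$ and $Z$ be the conditional covariances of $y(t)$ and $z$, and set
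\[
\Gamma=\Gamma(t,s):=Y^{-1/2}\Cov(y(t),z\mid\cY)Z^{-1/2}
\]
The regression of $y(t)$ on $z$ has coefficient $Y^{1/2}\Gamma Z^{-1/2}=\sqrt\gamma\,C_tM^*$ and residual covariance $Y^{1/2}(I-\Gamma\Gamma')Y^{1/2}=S^*$. Therefore
\[
\gamma E^{*\prime}E^*=Z^{-1/2}\Gamma'(I-\Gamma\Gamma')^{-1}\Gamma Z^{-1/2}=(\Gamma X)'(\Gamma X),
\qquad X:=(I-\Gamma'\Gamma)^{-1/2}Z^{-1/2}
\]
Now $(X'X)^{-1}=\Cov(z\mid\cY,y(t))\geq I$, because $v_0$ is independent of the state and the measurements. Hence $\|X\|\leq1$ and
\begin{equation}
\sqrt\gamma\,\|E^*(t,s)\|_1\leq\|\Gamma(t,s)\|_1
\label{eq:EG}
\end{equation}

Next we bound the sum of the correlations. Put $m:=s_\ell$. To keep the information matrices finite and positive definite, fix $r>0$ and insert one extra step just before $y(m)$ is measured. This step adds independent noise of covariance $rI$ to $x(m)$, giving a state $\tilde x$ from which the system continues. It also appends to $\cY$ a measurement of $\sqrt r\,\tilde x$ with independent unit noise. The resulting matrices $\Gamma_r(t,s)$ tend to $\Gamma(t,s)$ as $r\to0$, since all measurement noises have covariance $I$.

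For $s\leq m\leq t$, let $\Sigma^-(m,s)$ be the Riccati solution started from $(1-\gamma)^{-1}I$ at time $s$, and define
\[
H_s^-:=(\Sigma^-(m,s)+rI)^{-1},\qquad H_s:=(\Sigma^*(m,s)+rI)^{-1},\qquad J_t:=J(t,m)+rI
\]
The inverse covariance of $\tilde x$ given $\cY$ is $H_s^-+J_t$. It becomes $H_s+J_t$ if $z$ is also given, and $H_s^-+J_{t+1}$ if instead $y(t)$ is also given. By the Markov property, $z$ and $y(t)$ are independent given $(\tilde x,\cY)$, and their conditional covariances are at least $I$. Lemma~\ref{lem:angle}, applied to the law conditioned on $\cY$, gives
\begin{equation}
\|\Gamma_r(t,s)\|_1\leq\Theta(H_s^-,J_{t+1})-\Theta(H_s,J_t)
\label{eq:step}
\end{equation}
By \eqref{eq:ric} and monotonicity of the Riccati map, $\Sigma^-(s_{i+1},s_i)\leq I$, and hence $H^-_{s_i}\geq H_{s_{i+1}}$. Also $J_{t_i+1}\leq J_{t_{i+1}}$. Thus
\[
\Theta(H^-_{s_i},J_{t_i+1})\leq\Theta(H_{s_{i+1}},J_{t_{i+1}})
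\]
Summing \eqref{eq:step} over the windows now gives $\sum_i\|\Gamma_r(t_i,s_i)\|_1\leq n\pi/2$. Letting $r\to0$ and using \eqref{eq:EG} proves \eqref{eq:cross}. Sharpness is shown in Example 1.
\end{proof}

\subsection{The forgetting rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:prior}, $\mu\leq(1+\sigma c)\mu^*$. It therefore suffices to prove both bounds for $\mu^*$ with the constant $a$.

\emph{Fixed lag.} Windows $(s,s+j)$ with at most $j+1$ consecutive start times satisfy the hypothesis of Proposition~\ref{prop:cross}. So the sum of $\eps^*(s+j,s)$ over $k$ consecutive start times is at most $b$ for $j=k$, and at most $2b$ for $j\geq h:=\lfloor k/2\rfloor$. By Lemma~\ref{lem:ref},
\[
\|M^*(s+k,s)\|\leq\lambda^{k/2}+\sum_{j=h}^{k-1}\lambda^{k-1-j}\eps^*(s+j,s)
\]
We have $k\lambda^{k/2}\leq ke^{-\gamma k/4}\leq2/\gamma$ and $1-\lambda\geq\gamma/2$. Hence
\[
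\sum_{s=m}^{m+k-1}\mu^*(s+k,s)\leq b+\frac2\gamma+\frac{4b}\gamma\leq a
\]

\emph{All lags.} Consider the pairs $s<t$ in $[m,m+T)$ with $\eps^*(t,s)>\delta$. By \eqref{eq:cross}, no $\lfloor b/\delta\rfloor+1$ of them are pairwise crossing. By the Capoyleas--Pach theorem (Fact 1 of Section~\ref{sec:proofs}), there are at most $2bT/\delta$ such pairs.

Set $\eps^*(s-1,s):=1$. The pairs with $t\in\{s-1,s\}$ have $\eps^*\leq1$, so they add at most $2T/\delta$. Since $b>1$,
\begin{equation}
\#\{(s,t):\ m\leq s<m+T,\ s-1\leq t<m+T,\ \eps^*(t,s)>\delta\}\leq4bT/\delta
\label{eq:cnt}
\end{equation}
Iterating \eqref{eq:rec} gives $\|M^*(t,s)\|\leq\sum_{i=0}^{t-s}\lambda^i\eps^*(t-1-i,s)$. If the left side exceeds $\delta$, then for some $i$,
\[
\eps^*(t-1-i,s)>\delta(1-\sqrt\lambda)\lambda^{-i/2}
\]
Apply \eqref{eq:cnt} for each $i$ and sum. This leaves at most $4bT(1-\sqrt\lambda)^{-2}/\delta$ pairs with $\|M^*(t,s)\|>\delta$. Since $1-\sqrt\lambda\geq\gamma/4$, the number of pairs with $\mu^*(t,s)>\delta$ is at most $68bT/(\gamma^2\delta)\leq aT/\delta$.
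\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
The counting bound for the reference filter needs only C1. On the window $[0,T+k)$ it gives
\begin{equation}
\frac1T\sum_{s=0}^{T-1}N_k^*(s,\delta)\leq\frac{a(1+k/T)}{\delta}
\label{eq:mean}
\end{equation}

(iii)$\Rightarrow$(iv). Given $\eta$, choose $K$ such that, for each $k$, we have $1+\sigma_sc_k(s)\leq K$ outside a set of upper density $\eta$. For such $s$, Lemma~\ref{lem:prior} gives $N_k(s,\delta)\leq N_k^*(s,\delta/K)$. By \eqref{eq:mean} and Markov's inequality, the set where $\delta N_k(s,\delta)>aK/\eta$ has upper density at most $2\eta$.

(iv)$\Rightarrow$(i)$\Rightarrow$(ii). The claim about $N_k$ is immediate. If $\max_{j<k}\mu(s+j,s)>K+1$, then $\delta N_k(s,\delta)>K$ for $\delta=K+1$, which gives the claim about the maximum. Statement (ii) follows from $\eps\leq\mu$.

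(ii)$\Rightarrow$(iii). We show that a cost which grows large in small increments would force more small innovations of the reference filter than \eqref{eq:mean} allows. Fix $\eta>0$. Choose $\sigma\geq1$ such that $\sigma_s\leq\sigma$ outside a set of upper density $\eta$, and put $\zeta:=\eta/(8a\sigma^2)$. By (ii) there are $K,N\geq1$ with the following property. For each $k$, all $s$ outside a set of upper density $3\eta$ satisfy
\begin{equation}
\sigma_s\leq\sigma,\qquad \max_{j<k}\eps(s+j,s)\leq K,\qquad \#\{j<k:\eps(s+j,s)>\zeta\}\leq N
\label{eq:good}
\end{equation}
Put $\Lambda:=4(N+1)K^2$ and $\delta:=\zeta/\Lambda$. These do not depend on $k$.

Suppose $s$ satisfies \eqref{eq:good} and $1+c_k(s)\geq4\Lambda$. Let $\kappa_j:=1/(1+c_j(s))$, which is nonincreasing with $\kappa_0=1$. By \eqref{eq:ls}, $c_{j+1}(s)-c_j(s)\leq\eps(s+j,s)^2$. Using Lemma~\ref{lem:prior} and $1+\sigma_sc_j(s)\leq\sigma/\kappa_j$, we obtain
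\begin{equation}
\kappa_j-\kappa_{j+1}\leq\kappa_j\kappa_{j+1}\,\eps(s+j,s)^2\leq\sigma^2\eps^*(s+j,s)^2
\label{eq:kappa}
\end{equation}
Let $j_0$ be the first index with $1/\kappa_{j_0}\geq\Lambda$. Then $1/\kappa_{j_0}\leq\Lambda+K^2\leq5\Lambda/4$, so
\[
\sum_{j=j_0}^{k-1}(\kappa_j-\kappa_{j+1})\geq\frac4{5\Lambda}-\frac1{4\Lambda}\geq\frac1{2\Lambda}
\]
In this sum $\kappa_j\kappa_{j+1}\leq\Lambda^{-2}$. By \eqref{eq:kappa}, the terms with $\eps(s+j,s)>\zeta$ contribute at most $NK^2/\Lambda^2\leq1/(4\Lambda)$ in total. Each other term is at most $\min\{\delta^2,\sigma^2\eps^*(s+j,s)^2\}$. Hence
\begin{equation}
\frac1{4\Lambda\sigma^2}\leq\sum_{j=0}^{k-1}\min\{\mu^*(s+j,s),\delta\}^2=\int_0^\delta2u\,N_k^*(s,u)\,du
\label{eq:small}
\end{equation}
By \eqref{eq:mean}, the average of the right side over $0\leq s<T$ is at most $2a\delta(1+k/T)$. So the start times satisfying \eqref{eq:small} have upper density at most $8a\delta\Lambda\sigma^2=\eta$. Thus, for every $k$, the set where $1+c_k(s)\geq4\Lambda$ has upper density at most $4\eta$. This is C2.
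\end{proof}

\subsection{Stationary systems}
\label{sec:stat}

We return to the original coordinates. Two lemmas translate between costs and subspaces. Both are proved in Section~\ref{sec:proofs}. The first is a weighted form of a known principle; see \citet{kes} for scalars and \citet{mor} for matrix products.

\begin{lemma}[No slow decay]
\label{lem:slow}
Let the square matrices $B_k$ and the scalars $\rho_k>0$ be stationary, with $\log^+\|B_0\|$ integrable. Almost surely, every solution of $x^+=B_kx$ with $\rho_k|x(k)|\to0$ decays exponentially.
\end{lemma}

\begin{lemma}[Stabilization and detection]
\label{lem:stab}
Assume the stationarity and integrability hypotheses of Theorem~\ref{thm:erg}.
\begin{enumerate}
\item[(a)] There is a constant $\beta\in(0,1)$ such that, almost surely, every $x(0)\in\mathcal S$ admits an input with $\sum_{k\geq0}\beta^{-k}(|x(k)|^2+|w(k)|^2)<\infty$.
\item[(b)] If C1$'$ holds, then C1 holds almost surely with a constant $\gamma$ and stationary $P_k$.
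\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
\emph{Sufficiency and rate.} Take $P_k$ from Lemma~\ref{lem:stab}(b). By C2$'$, every $e$ admits $x(0)\in\mathcal S$ with $x(0)-e\in\ran\Sigma_0$. The trajectory of Lemma~\ref{lem:stab}(a) has finite infinite horizon cost, because $\|C_k\|$ grows subexponentially. Applying this to a basis shows that $K:=1+\sigma_0\sup_kc_k(0)$ is finite almost surely. By Lemmas~\ref{lem:prior} and~\ref{lem:ref},
\begin{equation}
\mu(k,0)\leq K\mu^*(k,0)\to0
\label{eq:suff}
\end{equation}
This is stability with $\rho_k:=\|P_k^{-1/2}\|^{-1}$. Taking expectations in the fixed-lag bound for the reference filter gives $\Ex\mu^*(k,0)\leq a/k$. Therefore
\[
k\|M(k,0)\|\leq K\|P_0^{1/2}\|\cdot\|P_k^{-1/2}\|\cdot k\mu^*(k,0)
\]
is bounded in probability, since each factor is.

\emph{Necessity of C1$'$.} For $e\in\mathcal N_0$, the free trajectory from $e$ has zero cost in \eqref{eq:cost}, so $M(k,0)e=\Phi(k,0)e$. Stability and Lemma~\ref{lem:slow} with $B_k=A_k$ give C1$'$.

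\emph{Necessity of C2$'$.} Since C1$'$ holds, we can take stationary $P_k$ from Lemma~\ref{lem:stab}(b). Because $E(k,0)\to0$, the variables $\sup_j\eps(j,0)$ and $\#\{j:\eps(j,0)>\delta\}$ are finite almost surely, as is $\sigma_0$. By the ergodic theorem, almost every realization satisfies the hypotheses of Theorem~\ref{thm:tv} and its statement (ii). It therefore satisfies C2. Almost surely, for all integers $k$ and $K$, the density of $\{s:c_k(s)>K\}$ equals the probability that $c_k(0)>K$. Since $c_k(0)$ is nondecreasing in $k$, it follows that $\sup_kc_k(0)<\infty$ almost surely.

Fix such a realization and any $e$. The minimizers of \eqref{eq:cost} have bounded $x(0)$ and bounded $w(j)$ as the horizon grows. A diagonal subsequence converges to an infinite trajectory with $x(0)-e\in\ran\Sigma_0$ and
\[
\sum_{j\geq0}\big(|w(j)|^2+|C_jx(j)|^2\big)<\infty
\]
By \eqref{eq:ioss}, $|x(k)|_{P_k}\to0$. Let $\Pi_k$ be the orthogonal projector onto $\mathcal R_k^\perp$. Since $A_k\mathcal R_k+\ran G_k\subseteq\mathcal R_{k+1}$, the sequence $\Pi_kx(k)$ equals $\Pi_k\Phi(k,0)x(0)$ and solves $x^+=B_kx$ with $B_k:=\Pi_{k+1}A_k$. Lemma~\ref{lem:slow} with the weight $\|P_k^{-1/2}\|^{-1}$ gives $x(0)\in\mathcal S$. Thus $e\in\ran\Sigma_0+\mathcal S$, which is C2$'$.

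\emph{The last assertion.} If $C_k$ is bounded, then $M(k,0)\to0$ implies stability with $\rho_k=1$, and hence C2$'$. Conversely, under C2$'$ the proof of \eqref{eq:suff} applies to any $P_k$ satisfying C1. It gives $M(k,0)\to0$ when $P_k^{-1}$ is bounded.
\end{proof}

\section{Examples}

\subsection*{Example 1: The constant in the crossing inequality is sharp}

Fix $\gamma$ and a small $r>0$. Let $n=1$, $\phi_j:=e^{r|j|}$, $A_j=\phi_{j+1}/\phi_j$, $G_j=0$, and $C_j=(A_j^2-1+\gamma)^{1/2}$. Then C1 holds with $P_j=1$. With
\[
d_t:=\phi_s^2+\sum_{j=s}^{t-1}C_j^2\phi_j^2=\phi_t^2+\gamma\sum_{j=s}^{t-1}\phi_j^2
\]
the reference filter has $M^*(t,s)=\phi_s\phi_t/d_t$ and $S^*(t,s)=d_{t+1}/d_t$. Take $s=i-h$ and $t=i+h$, and let $h\to\infty$ with $i$ fixed. Then
\[
M^*(t,s)\to\frac1{a_1e^{-2ri}+a_2e^{2ri}},\qquad a_1:=\frac{\gamma}{1-e^{-2r}},\quad a_2:=1+\frac\gamma{e^{2r}-1}
\]
and $S^*(t,s)$ has a limit in $[1,e^{2r}]$. As $r\to0$, the limit of $E^*(t,s)$ is therefore $(1+o(1))\,r/(\sqrt\gamma\cosh2ri)$, uniformly in $i$. The sum of these limits over $i\in\mathbb Z$ tends to $\pi/(2\sqrt\gamma)$. Any finite set of these windows is pairwise crossing for large $h$. So \eqref{eq:cross} is sharp for $n=1$, and $n$ independent copies give sharpness in general.

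For fixed $r$ we also have $M^*(h,-h)\to1/(a_1+a_2)>0$. Thus $\sup_s|M^*(s+k,s)|$ does not tend to zero, although the system is bounded and uniformly observable and the prior is positive definite.

\subsection*{Example 2: Optimal rates, and failure of necessity for one start time}

Let $A=C=P=\Sigma_s=1$ and $G=0$. Then $\mu(s+k,s)=1/(k+1)$, so the orders in $k$ and $\delta$ in Theorem~\ref{thm:rate} cannot be improved.

Now let $A_k=((k+1)/(k+2))^{1/4}$ for $k\geq0$, with $C=P=1$, $G=0$, and $\Sigma_0=0$. Then $M(k,0)=(k+1)^{-1/4}\to0$, while $c_k(0)=\sum_{j=1}^kj^{-1/2}\to\infty$. For a time-varying system, convergence from one start time does not force a bounded cost.

\subsection*{Example 3: The stationary weight is needed}

Let $g_k\geq1$ be independent and identically distributed, with $\Ex\log g_0<\infty$ and $\Ex g_0=\infty$. Rescale the state of the first system in Example 2 by $g_k$. This gives $A_k=g_{k+1}/g_k$, $C_k=1/g_k$, $G_k=0$, and $\Sigma_k=g_k^2$. The estimation problem is unchanged, and C1$'$ and C2$'$ hold. Yet $M(k,0)=g_k/(g_0(k+1))$ is almost surely unbounded, by the Borel--Cantelli lemma. The weight $\rho_k=1/g_k$ undoes the rescaling.

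\section{Conclusions}

For a detectable linear system with bounded priors and bounded optimal cost, the Kalman filter forgets its initial estimate, on average over start times, at least at the rate of a running mean. The constant depends only on the state dimension, the detectability rate, and those two bounds. The counting form of this estimate shows that a bounded cost is also necessary for stability, in the sense of most start times. For stationary ergodic systems with logarithmic moments, the conditions reduce to detectability and the requirement that the prior cover the unstabilizable directions.

The crossing inequality uses the fact that past and future information are quadratic forms in one common state. Whether a comparable inequality holds for a useful class of nonlinear estimators remains open.

\section{Proofs}
\label{sec:proofs}

We first list the auxiliary facts used above and below.
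\begin{enumerate}
\item \citep{cp} Call pairs $(s_i,t_i)$, $i=1,\dots,p$, \emph{pairwise crossing} if they can be ordered so that $s_1<\dots<s_p<t_1<\dots<t_p$. A set of pairs $s<t$ drawn from $T$ consecutive integers that contains no $\ell+1$ pairwise crossing pairs has at most $2\ell T$ elements. The cited bound, for chords of a convex $T$-gon, is $2\ell T-\binom{2\ell+1}2$ when $T\geq2\ell+1$. For smaller $T$ the claim is trivial.

\item (Theorems of Oseledets and Kingman; see \citealp{rue}.) Let $B_k$ be stationary with $\log^+\|B_0\|$ integrable, and let $B(t,s):=B_{t-1}\cdots B_s$. Almost surely, $\lim k^{-1}\log|B(k,0)x|$ exists for every $x$ and lies in a fixed finite subset of $[-\infty,\infty)$. Moreover, $k^{-1}\log\|B(k,0)\|$ and $k^{-1}\log\|B(0,-k)\|$ both converge almost surely to $\inf_kk^{-1}\Ex\log\|B(k,0)\|$.

\item Fix an event of positive probability and an integer $\ell\geq1$. Let $\tau_1<\tau_2<\cdots$ be every $\ell$th time $k\geq0$ at which $\theta^k\omega$ belongs to the event. Then $\tau_{i+1}-\tau_i\geq\ell$, and by the ergodic theorem $\tau_i/i$ has a finite positive limit almost surely. For $B_k$ as in Fact 2, the ergodic theorem also gives
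\[
\sum_{\tau_i\leq j<\tau_{i+1}}\log^+\|B_j\|=o(\tau_i)
\]

\item If $H(\tau),J(\tau)>0$ are differentiable with $\dot H=-D_1'D_1$ and $\dot J=D_2'D_2$, then
\begin{equation}
\frac{d}{d\tau}\Theta(H,J)\geq\|D_2(H+J)^{-1}D_1'\|_1
\label{eq:deriv}
\end{equation}
\begin{proof}
We have $\Theta=\tr f(H^{-1}J)$ for $f(\nu)=\arctan\sqrt\nu$. This function is analytic on $(0,\infty)$, with derivative $g(\nu)=1/(2\sqrt\nu(1+\nu))$. Hence
\[
\dot\Theta=\tr\big[g(H^{-1}J)H^{-1}(\dot J-\dot HH^{-1}J)\big]
\]
At the given $\tau$, choose $X$ with $X'HX=\cos^2\Psi$ and $X'JX=\sin^2\Psi$, where $\Psi$ is diagonal with entries in $(0,\pi/2)$. Then
\[
(H+J)^{-1}=XX',\qquad H^{-1}=X(\cos\Psi)^{-2}X',\qquad H^{-1}J=X(\tan^2\Psi)X^{-1}
\]
Substituting, and writing $\|\cdot\|_F$ for the Frobenius norm,
\[
\dot\Theta=\tfrac12\|D_2X(\cot\Psi)^{1/2}\|_F^2+\tfrac12\|D_1X(\tan\Psi)^{1/2}\|_F^2
\]
Now apply $\|YZ'\|_1\leq\frac12(\|Y\|_F^2+\|Z\|_F^2)$ to these two matrices.
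\end{proof}
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Replacing $z$ by $\Cov(z)^{-1/2}z$ and $y$ by $\Cov(y)^{-1/2}y$ changes neither $\Gamma$ nor $\Delta_1,\Delta_2$. So assume that $z$ and $y$ have identity covariance. We gradually hide $z$ and reveal $y$. For $\tau\in(0,1)$, put $\alpha:=(1-\tau)/\tau$ and $\beta:=\tau/(1-\tau)$. Observe $z$ and $y$ through further independent Gaussian noises of covariances $\alpha^{-1}I$ and $\beta^{-1}I$. Given these observations, the inverse covariance of $x$ is $H_\tau+J_\tau$, where
\[
H_\tau:=H+D_1'(Z_1+\alpha^{-1}I)^{-1}D_1,\qquad J_\tau:=J+D_2'(Z_2+\beta^{-1}I)^{-1}D_2
\]
As $\tau$ runs from $0$ to $1$, this pair moves from $(H+\Delta_1,J)$ to $(H,J+\Delta_2)$. With $\tilde D_1:=(I+\alpha Z_1)^{-1}D_1$ and $\tilde D_2:=(I+\beta Z_2)^{-1}D_2$, we have
\[
\dot H_\tau=-|\dot\alpha|\tilde D_1'\tilde D_1,\qquad \dot J_\tau=\dot\beta\tilde D_2'\tilde D_2,\qquad
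(|\dot\alpha|\dot\beta)^{1/2}=\frac1{\tau(1-\tau)}=(1+\alpha)(1+\beta)
\]

We compute the cross covariance $\Gamma_\tau$ of $y$ and $z$ given the observations in two ways. Given $x$ as well, $z$ and $y$ are independent. Their means are then $\tilde D_1x$ and $\tilde D_2x$ plus functions of the observations. Hence
\[
\Gamma_\tau=\tilde D_2(H_\tau+J_\tau)^{-1}\tilde D_1'
\]
On the other hand, the singular value decomposition of $\Gamma$ splits $(y,z)$ into independent scalar pairs with unit variances and correlations $q_i$, the singular values of $\Gamma$, together with independent unpaired coordinates. The added noises are isotropic, so each pair can be conditioned separately. A $2\times2$ calculation gives
\[
\|\Gamma_\tau\|_1=\sum_i\frac{q_i}{(1+\alpha)(1+\beta)-\alpha\beta q_i^2}\geq\frac{\|\Gamma\|_1}{(1+\alpha)(1+\beta)}
\]
By \eqref{eq:deriv},
\[
\frac d{d\tau}\Theta(H_\tau,J_\tau)\geq(1+\alpha)(1+\beta)\|\Gamma_\tau\|_1\geq\|\Gamma\|_1
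\]
Integration over $(0,1)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $\mathcal Z_s:=\{x:\rho_k|B(k,s)x|\to0\}$. These subspaces are stationary and satisfy $B_s\mathcal Z_s\subseteq\mathcal Z_{s+1}$. They are measurable because their graph is measurable and the probability space is complete. By finite dimensionality, $\rho_k\|B(k,0)|_{\mathcal Z_0}\|\to0$. Hence, for some $r>0$ and $\ell\geq1$, the event
\[
\rho_0\geq r,\qquad \rho_k\|B(k,0)|_{\mathcal Z_0}\|\leq r/2\quad\text{for all }k\geq\ell
\]
has positive probability. Take the times $\tau_i$ of Fact 3 for this event. Since $\rho_{\tau_{i+1}}\geq r$, we have $\|B(\tau_{i+1},\tau_i)|_{\mathcal Z_{\tau_i}}\|\leq1/2$. The times $\tau_i$ grow linearly, and the growth of a solution between $\tau_i$ and $\tau_{i+1}$ is at most $e^{o(\tau_i)}$. So every solution starting in $\mathcal Z_0$ decays exponentially.
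\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
(a) Let $\Pi_k$ be the orthogonal projector onto $\mathcal R_k^\perp$. By Fact 2 with $B_k=\Pi_{k+1}A_k$, there is a constant $\chi>0$ such that, almost surely, $|\Pi_k\Phi(k,0)x|=O(e^{-2\chi k})$ for every $x\in\mathcal S$.

The sum defining $\mathcal R_0$ is spanned by finitely many of its terms. By stationarity, we can therefore choose $\ell$ and $d$ such that the event
\[
\sum_{j=0}^{\ell-1}\Phi(\ell,j+1)G_jG_j'\Phi(\ell,j+1)'\geq\frac1d(I-\Pi_\ell),\qquad
\|A_j\|,\|G_j\|\leq d\quad(0\leq j<\ell)
\]
has positive probability. Take the times $\tau_i$ of Fact 3 for this event. On $[\tau_i,\tau_i+\ell)$, apply the input of least norm that cancels the component of $x(\tau_i+\ell)$ in $\mathcal R_{\tau_i+\ell}$. Apply zero input at all other times.

On each such interval the input and the state are bounded by a constant, depending only on $\ell$ and $d$, times $|x(\tau_i)|$. Inputs do not affect $\Pi_kx(k)$, so
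\[
x(\tau_i+\ell)=\Pi_{\tau_i+\ell}\Phi(\tau_i+\ell,0)x(0)=O(e^{-2\chi\tau_i})
\]
By Fact 3, the state grows by at most $e^{o(\tau_i)}$ before the next interval. Hence $|x(k)|+|w(k)|=O(e^{-\chi k})$, and $\beta:=e^{-\chi}$ has the required property.

(b) Apply (a), with $\theta^{-1}$ in place of $\theta$, to the dual system
\[
\xi(i+1)=A_{-i-1}'\xi(i)+C_{-i-1}'u(i)
\]
Its reachable subspace at step $i$ is $\mathcal N_{-i}^\perp$. The distance of its free response from that subspace is at most $\|\Phi(0,-i)|_{\mathcal N_{-i}}\|\,|\xi(0)|$. Since $A_k\mathcal N_k\subseteq\mathcal N_{k+1}$, Fact 2 applied to $A_k$ times the projector onto $\mathcal N_k$ shows that this norm decays exponentially under C1$'$. Thus every $\xi(0)$ admits a dual trajectory with $\sum_i\beta^{-i}(|\xi(i)|^2+|u(i)|^2)<\infty$.

Fix $\gamma$ with $\beta<1-\gamma<1$. Consider the system $x^+=A_kx+G_kw+p$, with an extra input $p$. Define $|x|^2_{P_k}$ as the infimum of
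\begin{equation}
\sum_{j=k-h}^{k-1}(1-\gamma)^{k-1-j}\big(|w(j)|^2+|p(j)|^2+|C_jx(j)|^2\big)
\label{eq:P}
\end{equation}
over $h\geq1$ and all trajectories with $x(k-h)=0$ and $x(k)=x$. For fixed $h$, the minimum is a finite quadratic form in $x$, and it is nonincreasing in $h$. Hence $P_k\geq0$ is well defined and stationary. Appending one step with $p=0$ proves \eqref{eq:ioss}.

It remains to show that $P_0>0$. Pairing a trajectory in \eqref{eq:P} for $k=0$ with a dual trajectory gives
\[
\xi(0)'x(0)=\sum_{i=0}^{h-1}\Big[\xi(i)'\big(G_jw(j)+p(j)\big)-u(i)'C_jx(j)\Big]_{j=-i-1}
\]
The norms $\|G_{-i}\|$ grow subexponentially, and $\beta<1-\gamma$. By the Cauchy--Schwarz inequality, $|\xi(0)'x(0)|^2$ is therefore at most the cost \eqref{eq:P} times a finite factor that depends on neither $h$ nor the primal trajectory. Letting $\xi(0)$ run through a basis shows that $P_0>0$ almost surely.
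\end{proof}

\end{document}
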